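\documentclass[preprint,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setenumerate[1]{label=\textup{(\roman*)},leftmargin=*}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\{#1\}}

\begin{document}

\title{Substitutable Weak Preferences Do Not Guarantee\\ Strategyproof Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If hospitals have strict, substitutable, and size monotone preferences, some stable mechanism is strategyproof for the doctors. We show that this theorem of Hatfield and Milgrom fails once a single hospital has indifferences. Capacity three suffices to rule out all deterministic mechanisms, whereas the theorem remains true for capacities of at most two. It is NP-hard to test whether a substitutable preference list of capacity three guarantees a deterministic stable and strategyproof mechanism. Randomization overcomes our examples of capacity three. With capacity four, however, there is a market in which every lottery over stable matchings can be manipulated.
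\end{abstract}

\maketitle

\section{Introduction}

A clearinghouse that assigns doctors to hospitals, or students to schools, is usually asked for two things. Its matching should be stable, and applicants should have no reason to misreport their preferences. \citet{HM05} proved that deferred acceptance achieves both if the preferences of the hospitals are \emph{substitutable} and \emph{size monotone}. The second condition, also called the law of aggregate demand, holds for every hospital that fills its seats whenever it can. \citet{HKW21} later identified the conditions that are needed in markets with contracts. Both results concern hospitals whose choices are unique.

\citet{Sot99} defined substitutability for \emph{weak} preferences and showed that stable matchings continue to exist. \citet{EK19} developed this notion for schools that fill their seats, and obtained stable matchings by a generalization of deferred acceptance. The notion is also easy to test. The polynomial-time algorithm of \citet{HIK12} for strict lists, since improved by \citet{CM18}, was extended to weak lists by \citet{ABH13}. The latter close by asking which other results on substitutability are sensitive to indifferences.

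For strategyproofness, the known answers are positive but require more than substitutability. If preferences are responsive, ties can be broken in advance. The same holds for the path-independent correspondences of \citet{BIK25} under their version of size monotonicity. \citet{DLP17} and, under gross substitutes, \citet{KS26} even combine strategyproofness with Pareto stability. The familiar negative results on ties demand efficiency for the applicants in addition to stability \citep{EE08,APR09,EW18}. It is also known that breaking ties can destroy substitutability \citep[see, e.g.,][]{BIK25}. This does not settle the matter, because a mechanism may resolve each tie in the light of all reports, and may do so at random.

In this paper, we show that substitutability and size monotonicity of weak preferences do not guarantee any stable and strategyproof mechanism. In our markets, one hospital has indifferences. All other hospitals have one seat and share a strict ranking, the preferences of the hospitals are public, and doctors list at most two hospitals. For deterministic mechanisms, the impossibility starts at capacity three (Theorems~\ref{thm:two} and~\ref{thm:three}). At this capacity, it is NP-hard to recognize the substitutable lists that guarantee such a mechanism. These examples do admit a strategyproof lottery over stable matchings (Theorem~\ref{thm:lottery}), but an example of capacity four does not, even approximately (Theorem~\ref{thm:four}). Both impossibility proofs change one report at a time, arranged so that the assignment of the doctor who changes her report reveals how the tie was resolved.

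\section{Preliminaries}

Let $U$ be a finite set of doctors. We write $A+i$ for $A\cup\set{i}$ and $A-i$ for $A\setminus\set{i}$. A hospital has a complete and transitive preference relation $R$ on $2^U$, and $C(A)$ denotes the family of its best subsets of $A\subseteq U$. A set is \emph{acceptable} if it is at least as good as $\emptyset$. In \emph{list form}, $R$ is given by ranking the acceptable sets. We use the following elementary fact \citep[Lemma~1]{ABH13}: for $B\subseteq A$,
\begin{equation}\label{eq:restrict}
C(A)\cap 2^B\neq\emptyset\quad\text{implies}\quad C(B)=C(A)\cap 2^B.
\end{equation}

The relation $R$ is \emph{size monotone} if $|Y|\le|X|$ whenever $B\subseteq A$, $Y\in C(B)$, and $X\in C(A)$. It has \emph{capacity} $q$ if there is a set $D$ of \emph{eligible} doctors such that every member of $C(A)$ consists of exactly $\min(q,|A\cap D|)$ eligible doctors. Such a relation is size monotone. A \emph{unit hospital} ranks all doctors strictly and chooses the best one available.

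A \emph{market} consists of doctors and of hospitals with fixed preference relations. Each doctor reports a list of distinct hospitals, best first. A matching $\mu$ assigns each doctor to a hospital on her list or leaves her unmatched, which she likes least. A doctor \emph{applies} to $h$ at $\mu$ if she lists $h$ and is not assigned to a hospital that she lists earlier. The matching is \emph{stable} if $\mu(h)\in C_h(A_h)$ for every hospital $h$, where $A_h$ is the set of its applicants.

A \emph{stable mechanism} maps each profile of lists to a lottery over stable matchings. It is \emph{deterministic} if all these lotteries are degenerate. It is \emph{$\varepsilon$-strategyproof} if, for every profile, every doctor, and every initial segment $T$ of her list, no other report raises her probability of being assigned to a hospital in $T$ by more than $\varepsilon$. It is \emph{strategyproof} if this holds for $\varepsilon=0$. Our impossibility proofs use only two consequences of $\varepsilon$-strategyproofness.
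\begin{enumerate}[leftmargin=3em]
\item[(I1)] If a doctor changes her list but keeps its first entry, her probability of obtaining that hospital changes by at most $\varepsilon$.
\item[(I2)] If a doctor replaces her list by $(g)$, her probability of obtaining $g$ falls by at most $\varepsilon$.
\end{enumerate}

\section{Substitutability and tie-breaking}

For nonempty families of sets, write $\mathcal X\sqsubseteq\mathcal Y$ if every member of $\mathcal X$ is contained in a member of $\mathcal Y$ and every member of $\mathcal Y$ contains a member of $\mathcal X$. In this notation, the definition of \citet{Sot99} reads as follows.

\begin{definition}
A preference relation is \emph{substitutable} if, for all $B\subseteq A\subseteq U$,
\begin{equation}\label{eq:sub}
\set{X\cap B: X\in C(A)}\sqsubseteq C(B).
\end{equation}
\end{definition}

As usual, the two halves of~\eqref{eq:sub} are called (S1) and (S2), respectively.\footnote{Under (S2), stability coincides with pairwise stability. Indeed, suppose $Y\in C(B)$ and $Y\in C(Y+i)$. Some member of $C(B+i)$ lies in $Y+i$, and so $Y\in C(B+i)$ by~\eqref{eq:restrict}. Now add the applicants one at a time.} A \emph{substitutable selection} is a function $\sigma$ with $\sigma(A)\in C(A)$ and $\sigma(A)\cap B\subseteq\sigma(B)$ for all $B\subseteq A\subseteq U$. If every hospital is size monotone and has a substitutable selection, then doctor-proposing deferred acceptance, run with these selections, is stable and strategyproof \citep{HM05,AS13}.

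\begin{definition}
Consider all markets in which one hospital has the relation $R$ and the others have strict, substitutable, and size monotone relations. Further doctors may be present, in which case sets containing them are unacceptable under $R$. We call $R$ \emph{safe} if each such market has a deterministic stable and strategyproof mechanism, and \emph{safe for lotteries} if each has a possibly random one.
\end{definition}

A size monotone relation with a substitutable selection is thus safe. For small hospitals, such a selection always exists.

\begin{theorem}\label{thm:two}
A substitutable relation that never chooses more than two doctors has a substitutable selection. Hence, a market in which all relations are size monotone and either of this kind or strict and substitutable has a deterministic stable and strategyproof mechanism.
\end{theorem}

\begin{proof}
We use induction on $|U|$. If $C(U)=\set{\emptyset}$, let $\sigma$ be constantly $\emptyset$. Otherwise, fix a doctor $i$ who belongs to a member of $C(U)$, and let $\sigma$ be a substitutable selection on the subsets of $U-i$.

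For every $B\subseteq U-i$, there is some $X\in C(B+i)$ with $i\in X\subseteq\sigma(B)+i$. To see this, note that (S2) and~\eqref{eq:restrict} give $C(\sigma(B)+i)\subseteq C(B+i)$, and that some member of the former family contains $i$ by (S1).

Let $B_0=U-i$. Given $B_r$, take such a set $X_r$ for $B_r$. If $X_r=\set{i}$, stop. Otherwise $X_r=\set{i,j_r}$, and we continue with $B_{r+1}=B_r-j_r$. For $A\subseteq U-i$, define $\sigma(A+i)=X_r$, where $r$ is the least index with $X_r\subseteq A+i$. Then $A\subseteq B_r$, so $X_r\in C(A+i)$ by~\eqref{eq:restrict}.

Now let $B\subseteq A$. We have $X_r\cap B\subseteq\sigma(B_r)\cap B\subseteq\sigma(B)$. Moreover, either $X_r\cap(B+i)=\set{i}$, or $X_r\subseteq B+i$ and then $\sigma(B+i)=X_r$. In both cases, $X_r\cap(B+i)\subseteq\sigma(B+i)$.
\end{proof}

All our examples are \emph{two-tier relations}, which are defined as follows. The eligible doctors are a set $E$ of $q$ \emph{juniors} and any number of \emph{seniors}. The seniors carry distinct powers of two as weights. For each set $I$ of at most $q$ seniors, we are given a weak order $R_I$ on the subsets of $E$ of size $q-|I|$. The acceptable sets are those with at most $q$ doctors, all eligible. Larger acceptable sets are better, and among sets of equal size a larger total weight of seniors is better. Sets of size $q$ with the same seniors $I$ are compared by $R_I$. All remaining comparisons are ties.

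A two-tier relation has capacity $q$. From more than $q$ seniors it chooses the $q$ heaviest. For $|I|\le q$ and $S\subseteq E$,
\[
C(I\cup S)=\set{I\cup Z: Z\in C_I(S)}.
\]
Here $C_I(S)=\set{S}$ if $|S|\le q-|I|$, and otherwise $C_I(S)$ consists of the $R_I$-best subsets of $S$ of size $q-|I|$.

\begin{lemma}\label{lem:tier}
A two-tier relation is substitutable if the following hold for every set $I$ of seniors with $k=q-|I|\ge1$ and every $S\subseteq E$ with $|S|\ge k+2$:
\begin{enumerate}
\item\label{it:junior} if $k\ge2$, then $\set{Z-e: Z\in C_I(S)}\sqsubseteq C_I(S-e)$ for all $e\in S$, and
\item\label{it:senior} $C_I(S)\sqsubseteq C_{I-w}(S)$ for all $w\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The relation $\sqsubseteq$ is transitive and is preserved when all sets are intersected with a fixed set. It therefore suffices to verify~\eqref{eq:sub} when $B$ arises from $A$ by removing one eligible doctor. If $A$ contains more than $q$ seniors, this is clear. Otherwise, the removal of a junior or a senior gives the comparison in~\ref{it:junior} or~\ref{it:senior}, respectively.

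The omitted cases hold automatically. If $k=0$, the family on the left is $\set{\emptyset}$. If $|S|\le k+1$, the family on the right is $\set{S-e}$ or $\set{S}$. Finally, consider the comparison in~\ref{it:junior} for $k=1$. If $e$ is not a best junior in $S$, the two families are equal. If she is, the left one contains $\emptyset$, and all other best juniors remain best.
\end{proof}

We mostly specify $R_I$ by calling some sets \emph{bad} for $I$ and the rest \emph{good}. Good sets are preferred to bad ones, and there are no other strict comparisons. A two-tier relation of this form is \emph{sparse} if $q=3$, at most one pair of juniors is bad for each senior, and at most one junior is bad for each pair of seniors.

\begin{lemma}\label{lem:sparse}
Every sparse relation is substitutable.
\end{lemma}

\begin{proof}
For $q=3$, Lemma~\ref{lem:tier} only asks for
\begin{equation}\label{eq:three}
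C_{\set{w,w'}}(E)\sqsubseteq C_{\set{w}}(E)\quad\text{for all distinct seniors $w,w'$.}
\end{equation}
Each junior lies in two pairs, one of which is good for $w$. Each pair contains two juniors, one of whom is good for $\set{w,w'}$.
\end{proof}

\begin{example}
Let $E=\set{a,b,c}$ and let the seniors be $1,2,3,4$. The bad pair is $\set{a,b}$ for $1$ and $2$, $\set{a,c}$ for $3$, and $\set{b,c}$ for $4$. The bad junior is $c$ for $\set{1,2}$ and $\set{3,4}$, $b$ for $\set{1,3}$ and $\set{1,4}$, and $a$ for $\set{2,3}$ and $\set{2,4}$.

This relation has no substitutable selection. Such a selection would reject from $E+w$ a junior $\rho(w)$ in the bad pair of $w$, and would reject both $\rho(w)$ and $\rho(w')$ from $E+w+w'$. So these two cannot be the two good juniors for $\set{w,w'}$. This gives $\rho(1)=\rho(2)$. Either common value forces $\rho(3)=a$ and $\rho(4)=b$, which is excluded by $\set{3,4}$.
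\end{example}

\section{Testing for strategyproofness}

We now show that every deterministic stable and strategyproof mechanism is subject to constraints like those in the example, however it uses the reports.

For a sparse relation $R$, the market $M(R)$ contains a hospital $h$ with relation $R$, a unit hospital $t_w$ for each senior $w$, and two further unit hospitals $g_1$ and $g_2$. There are three further doctors $x$, $y_1$, and $y_2$, who are not eligible at $h$. All unit hospitals have the same ranking: first the juniors, then $x$, $y_1$, $y_2$, and finally the seniors.

In all profiles below, every junior lists $h$ first and every senior $w$ reports $(t_w,h)$. Thus all juniors apply to $h$, and $w$ applies to $h$ exactly if somebody else takes $t_w$. Let $P_1(w)$ be the profile in which
\[
\text{all juniors report }(h,g_2),\qquad x:(g_1),\qquad y_1:(g_1,t_w),\qquad y_2:(g_2).
\]
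Define $P_2(w)$ by exchanging the indices $1$ and $2$. In a stable matching for either profile, $w$ is the only senior who applies to $h$. Hence $h$ hires $w$ and a pair of juniors that is good for $w$. Given a deterministic stable mechanism, let $\rho_1(w)$ and $\rho_2(w)$ be the juniors whom $h$ does not hire at $P_1(w)$ and $P_2(w)$, respectively.

\begin{lemma}\label{lem:forced}
Suppose that a deterministic stable mechanism for $M(R)$ is strategyproof. If the junior $c$ is bad for $\set{w,w'}$, then $\set{\rho_1(w),\rho_2(w')}\neq E-c$.
\end{lemma}

\begin{proof}
Assume that $E=\set{a,b,c}$, $\rho_1(w)=a$, and $\rho_2(w')=b$. We start from $P_1(w)$ and make three successive changes, using (I1) each time. Throughout, $x$ applies to $g_1$, so that $y_1$ takes $t_w$ and $w$ applies to $h$.
\begin{enumerate}
\item Let $a$ report $(h,g_1)$. She still does not obtain $h$. As $w$ is the only senior who applies to $h$, both $b$ and $c$ are hired there. Hence $y_2$ obtains $g_2$.
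\item Let $y_2$ report $(g_2,t_{w'})$. She still obtains $g_2$. Hence $c$ does not apply to $g_2$, which means that $c$ is hired by $h$.
\item Let $c$ report $(h)$. She is still hired by $h$. Since $c$ is bad for $\set{w,w'}$, the senior $w'$ does not apply to $h$. So $y_2$ obtains $g_2$, and therefore $b$ is hired by $h$. This fills $h$. It follows that $a$ takes $g_1$ and $x$ is unmatched.
\end{enumerate}
We have reached the reports
\[
a:(h,g_1),\quad b:(h,g_2),\quad c:(h),\quad y_1:(g_1,t_w),\quad y_2:(g_2,t_{w'}),
\]
against which $x$ is unmatched if she reports $(g_1)$. The symmetric argument, starting from $P_2(w')$, leads to the same reports and shows that $x$ is also unmatched if she reports $(g_2)$.

By (I2), $x$ is then unmatched if she reports $(g_1,g_2)$. By stability, $a$ is at $g_1$ and $b$ is at $g_2$. Consequently, $y_1$ and $y_2$ take $t_w$ and $t_{w'}$, and the applicants to $h$ are $E+w+w'$. So $h$ hires a junior who is good for $\set{w,w'}$. But only $c$ is left, a contradiction.
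\end{proof}

Lemma~\ref{lem:forced} allows us to encode graph coloring, with the juniors as colors.

\begin{theorem}\label{thm:three}
Given a graph $\Gamma$, one can compute in polynomial time the list form of a sparse relation $R$ such that the following are equivalent:
\begin{enumerate}
\item\label{it:col} $\Gamma$ is $3$-colorable,
\item\label{it:sel} $R$ has a substitutable selection,
\item\label{it:safe} $R$ is safe, and
\item\label{it:mech} $M(R)$ has a deterministic stable and strategyproof mechanism.
\end{enumerate}
\end{theorem}

\begin{proof}
Every vertex of $\Gamma$ is a senior. For every edge $\set{v,v'}$ and every $e\in E$ there is a further senior $z$. Writing $E-e=\set{f,f'}$, we declare
\[
\set{f,f'}\text{ bad for }z,\qquad f'\text{ bad for }\set{v,z},\qquad f\text{ bad for }\set{v',z}.
\]
All other sets are good. The relation is sparse, and its list has length at most cubic in the number of doctors.

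We have already seen that \ref{it:sel} implies~\ref{it:safe}, and \ref{it:safe} implies~\ref{it:mech} by definition.

Assume~\ref{it:mech}. We claim that $\rho_1$ is a proper coloring of the vertices. Suppose that $\rho_1(v)=\rho_1(v')=e$ for an edge $\set{v,v'}$, and consider the corresponding senior $z$. As $\set{f,f'}$ is bad for $z$, we have $\rho_2(z)\neq e$. Lemma~\ref{lem:forced} gives $\rho_2(z)\neq f$ when applied to $\set{v,z}$, and $\rho_2(z)\neq f'$ when applied to $\set{v',z}$. This is impossible, which proves~\ref{it:col}.

Finally, assume~\ref{it:col} and let $\rho$ be a proper coloring with colors in $E$. For $z$ as above, put $\rho(z)=f'$ if $\rho(v)=e$, and $\rho(z)=f$ otherwise. Then $E-\rho(w)$ is good for every senior $w$. Moreover, $\set{\rho(v),\rho(z)}\neq\set{e,f}$ and, because $\rho$ is proper, $\set{\rho(v'),\rho(z)}\neq\set{e,f'}$. Hence every pair $\set{w,w'}$ of seniors has a good junior outside $\set{\rho(w),\rho(w')}$.

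Refine each $R_I$ to a linear order, placing $E-\rho(w)$ first for $I=\set{w}$ and such a junior first for $I=\set{w,w'}$. The resulting two-tier relation chooses a single member of $C(A)$ from every $A$. It satisfies~\eqref{eq:three} and is therefore substitutable. This proves~\ref{it:sel}.
\end{proof}

The complete graph on four vertices is not $3$-colorable, and $3$-colorability is NP-complete. Together with Lemma~\ref{lem:sparse}, this yields the following.

\begin{corollary}\label{cor:three}
There is a market with one substitutable hospital of capacity three, and otherwise only unit hospitals, that has no deterministic stable and strategyproof mechanism. It is NP-hard to decide whether a substitutable relation of capacity three, given in list form, is safe.
\end{corollary}

\section{Strategyproofness and lotteries}

We first show that randomization overcomes the examples of the previous section. We then construct a relation for which it does not help.

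Suppose that a hospital receives applications one by one. Its \emph{state} is a pair $(A,X)$ of the applicants so far and the doctors it holds, initially $(\emptyset,\emptyset)$. An \emph{admission rule} specifies, for each reachable state $(A,X)$ and each $i\notin A$, a lottery over states $(A+i,X')$ with $X'\in C(A+i)$ and $X'\subseteq X+i$. The rule is \emph{commutative} if, from every reachable state, any two further applications lead to the same lottery over states in either order. Every substitutable selection defines a commutative rule.

The next proof adapts two classical ideas to random rules: the order of applications is irrelevant \citep{MW71}, and a manipulator may be assumed to enter last \citep{DF81}.

\begin{lemma}\label{lem:comm}
If every hospital is size monotone and has a commutative admission rule, then the market has a stable and strategyproof mechanism.
\end{lemma}

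\begin{proof}
Call a doctor \emph{active} if she is not held and has not exhausted her list. As long as possible, let an active doctor apply to her next hospital, which follows its rule with fresh randomness. The final matching is stable.

From any reachable state of this process, the distribution of the outcome does not depend on the order in which active doctors are called. This follows by induction on the number of unused list entries. Indeed, suppose that one order starts with $i$ and another with $j\neq i$. Each of the two remains active after the application of the other. By the induction hypothesis, we may therefore assume that the orders start with $i,j$ and $j,i$. By commutativity, these two steps produce the same distribution over states, and the induction hypothesis applies again.

Fix a doctor $i$ and the lists of the others. For a set $T$ of hospitals, replace $i$ by one \emph{copy} for each hospital in $T$. A copy lists only her own hospital, which treats her as $i$. Let $F(T)$ be the probability that all copies end up rejected, so that $F(\emptyset)=1$.

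We may first call the other doctors until none is active, and then call the copies in any order, each followed by all the applications that she sets off. We refer to this as the \emph{round} of the copy. By size monotonicity, an application causes at most one rejection. A round is thus a single chain of applications, and it rejects at most one copy. So all copies end up rejected if and only if each is rejected in her own round. It follows that $F$ is nonincreasing. It also follows that, if $i$ reports $(h_1,\dots,h_m)$ and $L_r=\set{h_1,\dots,h_r}$, then she obtains $h_r$ with probability $F(L_{r-1})-F(L_r)$.

Next, let $g,g'\notin T$ be distinct, and run the process for $T+g+g'$ with the copies for $T$ first. Let $N$ be the event that these are all rejected in their own rounds. Let $N_g$ be the event that $N$ occurs and the copy for $g$ ends up rejected, and define $N_{g'}$ likewise. The probabilities of these events do not depend on the order of the last two rounds. Hence $\Pr[N_g]\ge F(T+g)$ and $\Pr[N_{g'}]\ge F(T+g')$. Therefore,
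\begin{align*}
F(T+g)+F(T+g')&\le\Pr[N_g\cup N_{g'}]+\Pr[N_g\cap N_{g'}]\\
&\le F(T)+F(T+g+g').
\end{align*}
In other words, $F(T)-F(T+g)$ is nonincreasing in $T$. For any report $(h_1,\dots,h_m)$ and any $T$, the probability that $i$ obtains a hospital in $T$ is thus
\begin{align*}
\sum_{r:\,h_r\in T}\bigl(F(L_{r-1})-F(L_r)\bigr)
&\le\sum_{r:\,h_r\in T}\bigl(F(L_{r-1}\cap T)-F(L_r\cap T)\bigr)\\
&=1-F(L_m\cap T)\le 1-F(T).
\end{align*}
Every list with initial segment $T$ attains $1-F(T)$, which proves strategyproofness.
\end{proof}

\begin{theorem}\label{thm:lottery}
Every sparse relation is safe for lotteries.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:comm}, it suffices to find a commutative admission rule. Ineligible applicants are rejected and can be ignored. The choice from $A$ is unique if $|A|\le3$ or if $A$ contains at least three seniors, and it then includes nobody who was rejected before. If $|A|=4$, choose uniformly from $C(A)$.

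The remaining case is $A=E+w+w'$. Let $i$ be the last applicant and let $p(e)$ be the probability that the junior $e$ was rejected from $A-i$. Let $\pi$ be the uniform distribution on the juniors who are good for $\set{w,w'}$, so that $\pi(e)\le1/2$ for all $e$. Either $p$ is uniform on at least two juniors, or $i$ is a junior and $p$ is concentrated on the junior who is bad for $\set{w,w'}$. In both cases, $p(e)+\pi(e)\le1$ for all $e$. This is Hall's condition for the existence of a joint distribution on pairs $(e,f)$ with $e\neq f$ and marginals $p$ and $\pi$. If $e$ was rejected from $A-i$, draw $f$ from this distribution conditionally on $e$, and hold $\set{w,w',f}$.

Now consider two consecutive applications that lead to a set $A$ with $|C(A)|>1$. Before them there were at most three applicants, all of whom were held. After them, the set held is uniform on $C(A)$, in either order. So the rule is commutative.
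\end{proof}

The market constructed for Corollary~\ref{cor:three} thus has a stable and strategyproof mechanism that is not a mixture of deterministic mechanisms with these properties.

We now define a two-tier relation $R^*$ with $q=4$. Its ten seniors are named by the subsets of $E$ of size two or three. For a single senior $w$, the good triples are $E-e$ with $e\in w$. For a set $J$ of two seniors, the good pairs are the edges of a graph $G_J$ on $E$. It is given by the following table, in which $v,v'$ have size two and $u,u'$ have size three.
\begin{center}
\begin{tabular}{lll}
\toprule
$J$ & case & edges of $G_J$\\
\midrule
$\set{v,v'}$ & $v\cap v'=\emptyset$ & all pairs except $v$ and $v'$\\
$\set{v,v'}$ & $v\cap v'\neq\emptyset$ & the star centered at the junior outside $v\cup v'$\\
$\set{u,v}$ & $v\subseteq u$ & all pairs except $v$\\
$\set{u,v}$ & $v\nsubseteq u$ & the triangle on $u$\\
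$\set{u,u'}$ & & all pairs except $u\mathbin{\triangle}u'$\\
\bottomrule
\end{tabular}
\end{center}
For a set $I$ of three seniors, a junior is bad if she is isolated in $G_J$ for some pair $J\subseteq I$.

\begin{lemma}\label{lem:four}
The relation $R^*$ is substitutable.
\end{lemma}

\begin{proof}
Let $J$ be a pair of seniors and let $|S|\ge3$. The family $C_J(S)$ consists of the edges of $G_J$ inside $S$, with one exception: if $G_J$ is a star and $S$ is its set of leaves, it consists of all pairs in $S$. In each $G_J$, the non-isolated vertices form a complete multipartite graph. In such a graph, a vertex outside a given edge is adjacent to one of its ends. Hence,
\begin{equation}\label{eq:cover}
\text{every non-isolated vertex in $S$ lies in a member of $C_J(S)$.}
\end{equation}
Lemma~\ref{lem:tier} leaves three cases to check.

First, consider~\ref{it:junior} for $J$ and $S=E$. The family on the left consists of the edges inside $E-e$ and the singletons of neighbors of $e$. By~\eqref{eq:cover}, each is contained in a member of $C_J(E-e)$. Conversely, each member of $C_J(E-e)$ is an edge or consists of two neighbors of $e$.

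Second, we need $C_J(E)\sqsubseteq C_{\set{w}}(E)$ for $w\in J$. No edge of $G_J$ contains the set $w$, so every edge lies in $E-e$ for some $e\in w$. Conversely, $E-e$ contains an edge unless $G_J$ is a star centered at $e$, and in that case $e\notin w$.

Third, we need $C_I(S)\sqsubseteq C_J(S)$ for $J\subseteq I$ with $|I|=3$ and $|S|\ge3$. A junior $e$ is bad for $I$ only if $I$ contains $E-e$ and a two-element set containing $e$. So at most two juniors are bad, and $C_I(S)$ consists of the singletons of good juniors in $S$. By~\eqref{eq:cover}, each is contained in a member of $C_J(S)$. For the converse, we must show that no member of $C_J(S)$ consists of two bad juniors $e$ and $f$. If both are bad, then $I=\set{E-e,\,E-f,\,\set{e,f}}$. The three graphs are then the triangles on $E-e$ and $E-f$ and the complete graph without $\set{e,f}$. None is a star and none has the edge $\set{e,f}$. Hence $\set{e,f}\notin C_J(S)$.
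\end{proof}

\begin{theorem}\label{thm:four}
There is a market with sixteen doctors, one substitutable hospital of capacity four, and eleven unit hospitals in which no stable mechanism is $\varepsilon$-strategyproof for any $\varepsilon<1/42$.
\end{theorem}

\begin{proof}
The hospital $h$ has the relation $R^*$. There are a unit hospital $t_w$ for each senior $w$, one further unit hospital $g$, and two further doctors $x$ and $y$, who are not eligible at $h$. The common ranking of the unit hospitals has the juniors first, then $x$, then $y$, and finally the seniors. As before, every senior $w$ reports $(t_w,h)$ and every junior lists $h$ first. Fix an $\varepsilon$-strategyproof stable mechanism.

For each senior $w$ we define a profile $P(w)$.
\begin{itemize}
\item If $|w|=2$, the juniors in $w$ report $(h)$ and the other juniors report $(h,g)$. Moreover, $y$ reports $(g)$ and $x$ reports $(t_w)$.
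\item If $|w|=3$, the juniors in $w$ report $(h,g)$ and the other junior reports $(h)$. Moreover, $y$ reports $(g,t_w)$ and $x$ reports $(g)$.
\end{itemize}
In a stable matching for $P(w)$, the only senior who applies to $h$ is $w$. So exactly one junior is not hired by $h$, and she belongs to $w$. Let $p_w(e)$ be the probability that this junior is $e$. We claim that, for all distinct $a,d\in E$,
\begin{equation}\label{eq:key}
p_{\set{a,d}}(a)\le p_{E-d}(a)+7\varepsilon.
\end{equation}
The theorem follows by summing~\eqref{eq:key} over the twelve ordered pairs $(a,d)$. There are six seniors of size two and four of size three, so the sum reads $6\le4+84\varepsilon$.

To prove~\eqref{eq:key}, write $E=\set{a,b,c,d}$, $v=\set{a,d}$, $v'=\set{b,c}$, and $u=\set{a,b,c}$. Consider the following eight profiles, in all of which $b$ and $c$ report $(h,g)$. The first is $P(v)$ and the last is $P(u)$.
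\begin{center}
\begin{tabular}{clllll}
\toprule
 & $a$ & $d$ & $y$ & $x$ & in every stable matching $\mu$\\
\midrule
1 & $(h)$ & $(h)$ & $(g)$ & $(t_v)$ & $\mu(a)\neq h\Rightarrow\mu(d)=h$\\
2 & $(h)$ & $(h,t_{v'})$ & $(g)$ & $(t_v)$ & $\mu(d)=h\Rightarrow\mu(y)=g$\\
3 & $(h)$ & $(h,t_{v'})$ & $(g,t_u)$ & $(t_v)$ & $\mu(y)=g\Rightarrow\mu(d)=h$\\
4 & $(h)$ & $(h)$ & $(g,t_u)$ & $(t_v)$ & $\mu(d)=h\Rightarrow\mu(a)\neq h$\\
5 & $(h,t_v)$ & $(h)$ & $(g,t_u)$ & $(t_v)$ & $\mu(a)\neq h\Rightarrow\mu(x)\neq t_v$\\
6 & $(h,t_v)$ & $(h)$ & $(g,t_u)$ & $(t_v,g)$ & $\mu(x)\neq t_v\Rightarrow\mu(x)=g$\\
7 & $(h,t_v)$ & $(h)$ & $(g,t_u)$ & $(g)$ & $\mu(x)=g\Rightarrow\mu(a)\neq h$\\
8 & $(h,g)$ & $(h)$ & $(g,t_u)$ & $(g)$ & \\
\bottomrule
\end{tabular}
\end{center}
We verify the implications row by row. Note that, by (S1) applied to $E+w$, the hospital $h$ never hires all juniors in $w$ when the senior $w$ applies.
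\begin{enumerate}[label=\arabic*.]
\item Exactly one junior is not hired by $h$.
\item If $d$ is at $h$, then $v$ is the only senior who applies to $h$. So $b$ and $c$ are hired, and $y$ obtains $g$.
\item If $y$ is at $g$, then $b$ and $c$ are at $h$ and $u$ does not apply to $h$. Were $d$ not at $h$, she would take $t_{v'}$, and the seniors applying to $h$ would be exactly $v$ and $v'$. But $\set{b,c}$ is bad for $\set{v,v'}$.
\item As $x$ takes $t_v$, the senior $v$ applies to $h$. So $a$ and $d$ are not both hired.
\item If $a$ is not at $h$, she applies to $t_v$, which prefers her to $x$.
\item If $x$ is not at $t_v$, then $a$ is. Moreover, $x$ applies to $g$, so that $y$ takes $t_u$. The seniors applying to $h$ are exactly $u$ and $v$. Hence $h$ hires two juniors from $u$, who must be $b$ and $c$. This leaves $x$ as the best applicant to $g$.
\item If $x$ is at $g$, then $b$ and $c$ are at $h$, and $y$ takes $t_u$. So $u$ applies to $h$, and $a$ is not hired.
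\end{enumerate}

The conclusion of each implication is an event about the one doctor whose list changes in the next row. When we pass to that row, its probability falls by at most $\varepsilon$. This follows from (I2) between rows 6 and 7, and from (I1) in the other six steps. Up to row 7, the same event is the premise of the next implication. The chain starts with the event $\mu(a)\neq h$ in row 1, which has probability $p_v(a)$, and ends with that event in row 8, which has probability $p_u(a)$. This proves~\eqref{eq:key}.
\end{proof}

\section{Conclusion}

We asked whether the strategyproofness theorem of \citet{HM05} extends to substitutable and size monotone weak preferences. It does if the hospitals with indifferences hire at most two doctors each. It fails for deterministic mechanisms at capacity three, and for lotteries at capacity four. The test of \citet{ABH13} therefore certifies that stable matchings exist, but it does not certify that one can be selected without inviting manipulation, even when every hospital fills its seats. For deterministic mechanisms, no polynomial-time test recognizes exactly the safe lists unless P${}={}$NP.

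We have not determined whether every substitutable relation of capacity three is safe for lotteries, since Theorem~\ref{thm:lottery} covers only the sparse ones. We also do not know whether safety for lotteries can be tested efficiently.

\end{document}
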